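# Asymptotic normality of PDE-regularised spatial quantile regression under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite element estimator for spatial quantile regression with differential regularisation introduced by Castiglione, Arnone, Bernardi, Farcomeni and Sangalli, whose limit theorem keeps the mesh fixed. We assume independent observations, a non-degenerate design, a small discretisation error, and a conditional density that is bounded above and below and Lipschitz near the quantile. The domain may be any Lipschitz polygon, and the elliptic operator may have bounded measurable coefficients and a transport term. For a small smoothing parameter $\lambda$ and any shape-regular mesh of size $O(\lambda^{1/4})$, we prove a finite-sample Bahadur representation and pointwise asymptotic normality, around the population minimiser, as soon as $n\lambda^{1/2}\to\infty$. Without this condition the estimator is inconsistent even for a zero field. Coarser quasi-uniform meshes with $N_h$ nodes are covered when $n/N_h\to\infty$ and $n$ exceeds a large multiple of $N_h\log N_h$. For sufficiently fine meshes we derive the rate $n^{-2/3}$ for the truncated mean squared error, and $n^{-4/5}$ for a smoother misfit. Under local continuity conditions we obtain the limiting bias and variance in closed form, at interior points, on edges and at corners.

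*Keywords:* Bahadur representation, Differential penalisation, Equivalent kernel, Finite elements, Quantile smoothing

*2020 MSC:* Primary 62G08, Secondary 62G20, 65N30

## 1. Introduction

This work concerns the sampling distribution of a quantile surface estimated over a planar region of complicated shape. Castiglione et al. [8] estimate such a surface by minimising the pinball loss plus $\lambda/2$ times the squared misfit of a Partial Differential Equation (PDE), discretised by finite elements. Their applications, to Swiss rainfall and to sea surface conductivity around Florida, involve non-convex domains, anisotropic diffusion and a spatially varying transport field. A distribution theory for the method should allow for all three.

Theorem 1 of [8] gives a Gaussian limit at rate $\sqrt n$ when the mesh is fixed and $\lambda=O(n^{-1/2})$. Its proof takes the piecewise linear interpolant of the field to be the exact quantile at the data locations, so the result is parametric. In practice the method is run on rich meshes, where some triangles contain no data and the resolution is set by $\lambda$. The theorem does not describe that regime.

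Several neighbouring problems have been studied. For least squares with PDE regularisation, [4] analyses the discretisation error, [2] obtains convergence rates, and [13] develops inference. Minimax rates for physics-informed mean regression with constant coefficients are found in [12]. For non-smooth losses, [15, 16] give convergence rates for thin-plate splines and reproducing kernel estimators. Pointwise limit laws are available for univariate smoothing splines with a smooth likelihood [21] and for univariate penalised quantile splines [24]. For unpenalised series estimators, [5] and [9] give Bahadur representations that are uniform in the location and the quantile level. With $N_h$ connected basis functions, [9] requires $N_h^2/n\to0$, up to logarithms. We know of no limit law for the estimator of [8] under mesh refinement.

Let $h$ be the mesh size and set
$$\ell=\max(h,\lambda^{1/4}),\qquad m=n\ell^2 .$$
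The length $\ell$ acts as a bandwidth, and $m$ is the number of observations that effectively determine the fit at a point. Under the assumptions of Section 3 we make three contributions.

First, we linearise the estimator with a remainder of order $m^{-3/4}$, up to powers of $\log m$. This gives a Gaussian approximation at every point of the closed domain. If $h=O(\lambda^{1/4})$, the mesh may be graded and arbitrarily fine, and the only growth condition is $n\lambda^{1/2}\to\infty$. We show that this condition cannot be weakened.

Second, we bound the truncated Mean Squared Error (MSE) with respect to the true field. On sufficiently fine meshes the bound gives the classical nonparametric rates.

Third, when the data are continuous at the point of interest and the mesh is fine enough, we compute the limit law explicitly.

The main difficulty is that $m$ may diverge arbitrarily slowly. Somewhere in the domain there are then regions with no data, or with outliers only, so we cannot start from uniform consistency. We instead control the error on discs of decreasing radius around the point of interest. This descent through scales is borrowed from large-scale regularity theory in homogenisation [1, 3]. We also use the equivalent kernel viewpoint of [22], the exponential weights of [10], the superapproximation device of [20], and bounded test functions as in [6]. Related uniform bounds for finite elements with rough coefficients appear in [11].

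Section 2 recalls the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Spatial quantile regression model

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon, possibly with holes. It is the triangulated domain, denoted by $\Omega_h$ in [8], and it may change with $n$. We observe independent pairs $(p_i,Y_i)\in\bar\Omega\times\mathbb R$, $i=1,\dots,n$. The locations may be deterministic or random, and $\mu$ denotes the average of their laws. Given $p_i=x$, the response $Y_i$ has distribution function $\Pi(\cdot|x)$. For a fixed $\alpha\in(0,1)$, the target is a field $f_\alpha\in C(\bar\Omega)$ with $\Pi(f_\alpha(x)|x)=\alpha$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

### 2.1. Differential regularisation

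The operator $Lf=-\mathrm{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+b_0f$, the forcing term $u$ and the Neumann datum $\gamma$ enter through
$$a(v,\phi)=\int_\Omega\{\mathbf K\nabla v\cdot\nabla\phi+(\mathbf b\cdot\nabla v)\phi+b_0v\phi\},\qquad F(\phi)=\int_\Omega u\phi+\int_{\partial\Omega}\gamma\phi .$$
Let $V$ be the space of continuous piecewise linear functions on a conforming triangulation with $N_h$ nodes and maximal diameter $h$. Let $I_h$ be the nodal interpolant and $P_h$ the $L^2$ projection onto $V$. Define $L_h:V\to V$ and $u_h\in V$ by $(L_hv,\phi)=a(v,\phi)$ and $(u_h,\phi)=F(\phi)$ for all $\phi\in V$.

### 2.2. Finite-dimensional estimator

With $\rho_\alpha(t)=t(\alpha-\mathbb I\{t<0\})$, the estimator $\hat f_\alpha$ is any measurable minimiser over $V$ of
$$J(f)=\frac1n\sum_{i=1}^n\rho_\alpha(Y_i-f(p_i))+\frac\lambda2\|L_hf-u_h\|^2,\qquad\lambda\ge0.\tag{1}$$
A minimiser exists because $J$ is convex, non-negative and piecewise quadratic on finitely many polyhedra. In the matrix notation of [8], the squared norm in (1) is $(\mathbf R_1\mathbf f-\mathbf u-\boldsymbol\gamma)^\top\mathbf R_0^{-1}(\mathbf R_1\mathbf f-\mathbf u-\boldsymbol\gamma)$, so this is the estimator of their Theorem 1. Its population counterpart $\bar f_\alpha$ minimises $\mathrm E\{J(f)-J(0)\}$ over $V$.

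To measure the discretisation error, fix $c_*>0$ such that $a+c_*(\cdot,\cdot)$ is coercive on $H^1(\Omega)$. Fix also $g_\alpha\in L^2(\Omega)$, which plays the role of the misfit $Lf_\alpha-u$. Define $f_h\in V$ and $\varepsilon_h$ by
$$a(f_h,\phi)+c_*(f_h,\phi)=F(\phi)+(g_\alpha+c_*f_\alpha,\phi)\quad\forall\phi\in V,\qquad\varepsilon_h=\|f_\alpha-f_h\|_\infty.\tag{2}$$
If $f_\alpha$ solves $Lf_\alpha=u+g_\alpha$ weakly with Neumann datum $\gamma$, then $f_h$ is its Ritz projection. If also $f_\alpha\in H^2(\Omega)$, as in [8], then $\varepsilon_h=O(h|\log h|^{1/2})$ on quasi-uniform meshes, by Céa's lemma and the discrete Sobolev inequality [7]. If $f_\alpha\in V$, the choice $g_\alpha=L_hf_\alpha-u_h$ gives $\varepsilon_h=0$.

## 3. Large sample properties

The following assumptions involve two constants, $C_0\ge1$ and $\kappa>0$.

**Assumption 1.** The diameter and the Lipschitz character of $\Omega$ are bounded by $C_0$. The coefficients are measurable, $\mathbf K$ is symmetric with eigenvalues in $[1/C_0,C_0]$, and $|\mathbf b|,|b_0|\le C_0$. All angles of the mesh are at least $1/C_0$. The mesh is of one of two kinds:

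- *rich*: $h\le C_0\lambda^{1/4}$;
- *coarse*: $\lambda^{1/4}\le h$, and every triangle has diameter at least $h/C_0$.

**Assumption 2.** Every disc of radius $\ell$ has $\mu$-measure at most $C_0\ell^2$. Moreover, $\|v\|^2\le C_0(\|v\|_\mu^2+\lambda\|L_hv\|^2)$ for all $v\in V$.

**Assumption 3.** For every $x\in\bar\Omega$, on the interval $|y-f_\alpha(x)|\le2\kappa$, the law $\Pi(\cdot|x)$ has a density $\varpi(y|x)\in[1/C_0,C_0]$ that is $C_0$-Lipschitz in $y$.

Assumption 2 holds for every mesh if the locations are drawn from a density bounded away from zero and infinity. It also holds if they are the nodes of a quasi-uniform mesh, and, for large $n$, on a fixed mesh under Assumption 3 of [8]. Assumption 3 places no restriction on the tails of the response.

Throughout, $c$, $C$ and the constants implied by $\lesssim$ and $\asymp$ are positive and depend only on $\alpha$, $\kappa$ and $C_0$. The same holds for $c_*$ and for the constants $\lambda_0$, $\varepsilon_0$ and $m_0$ below.

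### 3.1. Bias and equivalent kernel

Let $L_h^*$ be the $L^2$ adjoint of $L_h$, and set
$$\beta(\lambda)=\inf_{\phi\in V}\{\lambda^{1/2}\|P_hg_\alpha-\phi\|+\lambda\|L_h^*\phi\|\}\le\lambda^{1/2}\|g_\alpha\| .$$

**Proposition 1.** *There are $\lambda_0,\varepsilon_0>0$ with the following property. Let Assumptions 1–3 hold, with $\lambda\le\lambda_0$ and $\varepsilon_h+\lambda^{1/4}\|g_\alpha\|\le\varepsilon_0$. Then $\bar f_\alpha$ exists and is unique, $\|\bar f_\alpha-f_\alpha\|_\infty\le\kappa$, and*
$$\|\bar f_\alpha-f_\alpha\|_\infty\lesssim\varepsilon_h+\min\{\lambda^{1/4}\|g_\alpha\|,\lambda^{1/2}\|g_\alpha\|_\infty\},\qquad\|\bar f_\alpha-f_\alpha\|\lesssim\varepsilon_h+\beta(\lambda).$$

For a measurable weight $\nu:\bar\Omega\to[1/C_0,C_0]$, the equivalent kernel $G_x^\nu\in V$ is defined by
$$B_\nu(G^\nu_x,\phi)=\phi(x)\quad\forall\phi\in V,\qquad B_\nu(v,\phi)=\int\nu v\phi\,\mathrm d\mu+\lambda(L_hv,L_h\phi).\tag{3}$$
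We write $G_x$ when $\nu=\bar\varpi:=\varpi(\bar f_\alpha(\cdot)|\cdot)$. With $\xi(x,y)=\mathbb I\{y\le\bar f_\alpha(x)\}-\alpha$, define
$$U(x)=-\frac1n\sum_{i=1}^n\big[G_x(p_i)\xi(p_i,Y_i)-\mathrm E\{G_x(p_i)\xi(p_i,Y_i)\}\big],\qquad\sigma^2(x)=\mathrm{Var}\,U(x).$$

### 3.2. Gaussian approximation

**Theorem 1.** *There is $m_0$ with the following property. Assume the conditions of Proposition 1. Let $m\ge m_0$ if the mesh is rich, and $m\ge m_0\log N_h$ otherwise. Then, for every $p\in\bar\Omega$ and $1\le t\le m$, with probability at least $1-Ce^{-ct}$,*
$$\sup_{|x-p|\le\ell}|\hat f_\alpha-\bar f_\alpha-U|(x)\lesssim\Big(\frac{t+\log^6m}{m}\Big)^{3/4},\qquad\sup_{|x-p|\le\ell}|\hat f_\alpha-\bar f_\alpha|(x)\lesssim\Big(\frac tm\Big)^{1/2}.\tag{4}$$
*Moreover, $\sigma^2(p)\asymp1/m$ and*
$$\sup_{p\in\bar\Omega}\ \sup_{z\in\mathbb R}\Big|\Pr\Big\{\frac{\hat f_\alpha(p)-\bar f_\alpha(p)}{\sigma(p)}\le z\Big\}-\Pr\{\mathrm N(0,1)\le z\}\Big|\lesssim\frac{\log^{9/2}m}{m^{1/4}}.\tag{5}$$

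The exponent $3/4$ is the one found by Kiefer [17] for a sample quantile of $m$ observations. For rich meshes, neither the growth condition nor the bounds involve $N_h$ or $\log n$.

**Remark 1** (Fixed mesh). Fix the mesh, let $f_\alpha\in V$ and let $\sqrt n\lambda\to\bar\lambda$. Suppose that the matrices $\mathbf D_{0,n}$ and $\mathbf D_{1,n}$ of [8] have positive definite limits. Then $m\asymp n$, and (4) gives $\sqrt n(\hat f_\alpha-\bar f_\alpha-U)\to0$ in probability at all nodes. The nodal vector of $\sqrt nU$ converges to $\mathrm N(\mathbf 0,\mathbf D_1^{-1}\mathbf D_0\mathbf D_1^{-1})$. By (12) below, that of $\sqrt n(\bar f_\alpha-f_\alpha)$ converges to $-\bar\lambda\mathbf D_1^{-1}\mathbf R_1^\top\mathbf g_\alpha$. Under Assumption 3, we thus recover the limit law of [8].

The growth condition cannot be relaxed, even when there is no bias.

**Proposition 2.** *Let Assumptions 1–3 hold with $\lambda\le\lambda_0$, $F=0$, $f_\alpha=0$ and $|Y_i|\le1$. Then*
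$$\mathrm E\,\frac1n\sum_{i=1}^n\min\{1,|\hat f_\alpha(p_i)|\}\gtrsim\min(1,1/m).$$
*Along a sequence of rich meshes, the left-hand side tends to zero if and only if $n\lambda^{1/2}\to\infty$.*

### 3.3. Mean squared error

We truncate the loss because the estimator need not have moments. For instance, if $b_0=0$ then constants are not penalised, and $\max\hat f_\alpha\ge\min_iY_i$.

We call the misfit *smooth* if $g_\alpha\in H^1(\Omega)$ and there is $k_\alpha\in L^2(\Omega)$ with $a(\phi,g_\alpha)=(k_\alpha,\phi)$ for all $\phi\in H^1(\Omega)$. This means that $k_\alpha=L^*g_\alpha$ and that $g_\alpha$ satisfies the natural boundary condition of the adjoint. In this case we define $g_h\in V$ by
$$a(\phi,g_h)+c_*(g_h,\phi)=(k_\alpha+c_*g_\alpha,\phi)\quad\forall\phi\in V,$$
and we set $\varepsilon_h'=\|g_\alpha-g_h\|$. For a fixed problem, $\varepsilon_h'\to0$ as $h\to0$ by Céa's lemma.

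**Theorem 2.** *Under the conditions of Theorem 1,*
$$\mathrm{MSE}(\hat f_\alpha):=\mathrm E\int_\Omega\min\{1,(\hat f_\alpha-f_\alpha)^2\}\lesssim\varepsilon_h^2+\beta(\lambda)^2+\frac1{n\max(h^2,\lambda^{1/2})}.$$
*In particular, for a fixed problem and rich meshes:*

1. *if $\lambda\asymp n^{-2/3}$ and $\varepsilon_h=O(n^{-1/3})$, then $\mathrm{MSE}(\hat f_\alpha)=O(n^{-2/3})$;*
2. *if the misfit is smooth, $\lambda\asymp n^{-2/5}$, $\varepsilon_h=O(n^{-2/5})$ and $\varepsilon'_h=O(n^{-1/5})$, then $\mathrm{MSE}(\hat f_\alpha)=O(n^{-4/5})$.*

These are the classical optimal exponents for fields with two and four derivatives in the plane [23].

### 3.4. Limit distribution

We now fix $\Omega$, $a$, $F$, $\Pi$, $g_\alpha$ and a point $p\in\bar\Omega$. Let $\mathcal C$ be the tangent cone of $\Omega$ at $p$. Let $\vartheta\in(0,1]$ be the opening angle of $\mathbf K(p)^{-1/2}\mathcal C$, as a fraction of the full angle. Thus $\vartheta=1$ in the interior and $\vartheta=1/2$ on an edge.

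**Assumption 4.** The functions $\mathbf K$ and $x\mapsto\varpi(f_\alpha(x)|x)$ are continuous at $p$, where the latter takes the value $\varpi_p$. The measures $A\mapsto\ell^{-2}\mu(p+\ell A)$ converge vaguely to $q$ times Lebesgue measure on $\mathcal C$, for some $q>0$.

For locations drawn from a density that is continuous and positive at $p$, the second condition holds with $q$ equal to the density at $p$.

**Theorem 3.** *Let Assumptions 1–3 hold with the same constants for all $n$, and let Assumption 4 hold. Suppose that $\lambda\to0$, $n\lambda^{1/2}\to\infty$, $h=o(\lambda^{1/4})$ and $\varepsilon_h\to0$. Then*
$$(n\lambda^{1/2})^{1/2}\{\hat f_\alpha(p)-\bar f_\alpha(p)\}\xrightarrow{\mathrm d}\mathrm N(0,\Sigma_p),\qquad\Sigma_p=\frac{\alpha(1-\alpha)}{16\,\vartheta\,\{q\,\varpi_p^3\det\mathbf K(p)\}^{1/2}}.$$
*Suppose in addition that the misfit is smooth, that $k_\alpha$ is bounded and continuous at $p$, and that $\varepsilon_h+\lambda^{1/4}\varepsilon_h'=o(\lambda)$. Then*
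$$\bar f_\alpha(p)-f_\alpha(p)=-\lambda\frac{k_\alpha(p)}{q\varpi_p}+o(\lambda).$$
*If, further, $n^{2/5}\lambda\to\bar\lambda\in(0,\infty)$, then*
$$n^{2/5}\{\hat f_\alpha(p)-f_\alpha(p)\}\xrightarrow{\mathrm d}\mathrm N\Big(-\bar\lambda\,\frac{k_\alpha(p)}{q\varpi_p},\ \bar\lambda^{-1/2}\Sigma_p\Big).$$

**Remark 2** (Confidence intervals). In the first part of Theorem 3, suppose that $g_\alpha$ is bounded, $n\lambda^{3/2}\to0$ and $n\lambda^{1/2}\varepsilon_h^2\to0$. By Proposition 1, $\bar f_\alpha(p)$ may then be replaced by $f_\alpha(p)$. Wald intervals based on consistent estimates of $q$ and $\varpi_p$ therefore have the nominal asymptotic coverage for the true quantile.

## 4. Discussion and future works

On meshes that are fine relative to $\lambda^{1/4}$, the variance is governed by $\lambda$ and not by the number of nodes. Theorem 3 shows that it doubles on an edge and, at a corner, depends on the angle measured in the metric of the diffusion. Transport and reaction affect the bias but not the limiting variance.

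Our results concern one quantile level, deterministic $\lambda$ and PDE coefficients, and Neumann conditions. Extending them to the cross-validated choice of $\lambda$ in [8] is a natural next step. We do not know whether the factor $\log N_h$ is needed for coarse meshes, and we do not claim that the rate in (5) is optimal.

## Appendix

We use two standard properties of Lipschitz domains, with constants controlled by $C_0$. The first is the Gagliardo–Nirenberg inequality $\|v\|_{L^8}^8\lesssim\|v\|^2\|v\|_{H^1}^6$. The second is that, for $s\le1$, $\Omega$ is covered by *patches of size $s$*. These are subsets with bounded overlap whose diameters and Poincaré constants are $O(s)$, and at most $C(1+r/s)^2$ of them meet any disc of radius $r$.

Set $\tau=\lambda^{1/2}\le\ell^2$. If $\lambda_0$ is small, $\Lambda=I+\tau L_h$ is invertible on $V$, and we write $S=\Lambda^{-1}P_h$.

### A.1. Localisation of the discrete operator

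**Lemma 1.** *For $v\in V$ and $0<s\le1$, we have $\|v\|_\infty\lesssim s^{-1}\|v\|+s\|L_hv\|$.*

**Proof:** The lumped product $(v,\phi)_h=\int I_h(v\phi)$ induces on $V$ a norm equivalent to $\|\cdot\|$. Fix $x$, and let $\Theta\in V$ solve
$$s^{-2}(\Theta,\phi)_h+\int\mathbf K\nabla\Theta\cdot\nabla\phi=\phi(x)\quad\forall\phi\in V.$$
Let $\Delta_\Theta$ be the largest oscillation of $\Theta$ over a triangle. Let $\Phi$ be bounded and increasing with $\Phi(0)=0$, and let $\log\Phi'$ be $(2/A)$-Lipschitz, where $A\ge C_1\Delta_\Theta$. Comparing nodal differences on each triangle gives
$$|\nabla I_h\Phi(\Theta)-\Phi'(\Theta)\nabla\Theta|\lesssim(\Delta_\Theta/A)\Phi'(\Theta)|\nabla\Theta|.$$
For a large constant $C_1$, the test function $I_h\Phi(\Theta)$ therefore yields
$$s^{-2}\int I_h\{\Theta\Phi(\Theta)\}+c\int\Phi'(\Theta)|\nabla\Theta|^2\le\sup|\Phi|.\tag{6}$$

If $\Delta_\Theta>0$, take $A=C_1\Delta_\Theta$ and $\Phi'(t)=e^{-|t-t_0|/A}$, where $t_0$ is a value of $\Theta$ on a triangle $T$ of maximal oscillation. Since $\int_T|\nabla\Theta|^2\gtrsim\Delta_\Theta^2$, (6) gives $\Delta_\Theta^2\lesssim\Delta_\Theta$. Hence $\Delta_\Theta\lesssim1$.

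We may thus take $A$ to be a large constant and $\Phi'(t)=(A+|t|)^{-3/2}$. Then (6) gives $\int\min(\Theta^2,|\Theta|)\lesssim s^2$. It also shows that $\psi=(A+|\Theta|)^{1/4}-A^{1/4}$ satisfies $\|\nabla\psi\|\lesssim1$ and $\|\psi\|\lesssim s$. As $\Theta^2\lesssim\psi^2+\psi^8$, the Gagliardo–Nirenberg inequality gives $\|\Theta\|\lesssim s$. Finally,
$$v(x)=s^{-2}(\Theta,v)_h+(L_hv-\mathbf b\cdot\nabla v-b_0v,\Theta),$$
and $\|\nabla v\|\lesssim\|v\|+\|L_hv\|$ by Gårding's inequality. □

Let $\tau_0$ be a small constant, and take $\lambda_0\le\tau_0^2$. Call $t>0$ *admissible* if $t=1$, or if the mesh is rich and $t\tau\le\tau_0$. Put $\ell_t=\max\{h,(t\tau)^{1/2}\}$.

**Lemma 2.** *There is $\delta_0>0$ such that, for admissible $t$ and $x\in\bar\Omega$, some $\Gamma_x^t\in V$ satisfies*
$$v(x)=(\Gamma_x^t,v+t\tau L_hv)\quad\forall v\in V,\qquad\|e^{\delta_0|\cdot-x|/\ell_t}\Gamma_x^t\|\lesssim t^{-1/2}\ell^{-1}.\tag{7}$$
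*In particular $S\zeta(x)=(\Gamma^1_x,\zeta)$. If $\log w$ is $(\delta_0/\ell)$-Lipschitz, then $v=S\zeta$ satisfies*
$$\|wv\|^2+\tau\|w\nabla v\|^2\lesssim\|wv\|\,\|w\zeta\|.\tag{8}$$

**Proof:** Let $a_t=(\cdot,\cdot)+t\tau a$. On each triangle $T$, this form is bounded and coercive for the norm $[v]_T^2=\|v\|_{L^2(T)}^2+t\tau\|\nabla v\|_{L^2(T)}^2$. Define $\Gamma=\Gamma_x^t$ by $a_t(\phi,\Gamma)=\phi(x)$ for all $\phi\in V$. Coercivity gives $\|v\|+t\tau\|L_hv\|\lesssim\|v+t\tau L_hv\|$. Hence $\|\Gamma\|\lesssim t^{-1/2}\ell^{-1}$, by Lemma 1 with $s^2=t\tau$ for a rich mesh, and by the inverse inequality for a coarse one.

Let $\log w$ be $(\delta_0/\ell_t)$-Lipschitz, with $\delta_0\le1$. Let $0\le\chi\le w$ and $|\nabla\chi|\le\delta_0w/\ell_t$, and put $\chi_T=\max_T\chi$. On $T$, the affine function $I_h(\chi^2v)-\chi_T^2v$ has $L^2$ norm at most $C\delta_0\ell_t^{-1}\mathrm{diam}(T)\chi_T\|wv\|_{L^2(T)}$. By the inverse inequality, its $[\cdot]_T$ norm is at most $C\delta_0\chi_T\|wv\|_{L^2(T)}$. Setting $M^2=\sum_T\chi_T^2[v]_T^2$, we obtain
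$$\min\{a_t(v,I_h(\chi^2v)),\,a_t(I_h(\chi^2v),v)\}\ge cM^2-C\delta_0M\|wv\|.$$
For small $\delta_0$, the choice $\chi=w$ and $t=1$ gives (8).

Next take $v=\Gamma$, $w=\exp\{\delta_0(|\cdot-x|-\ell_t)_+/\ell_t\}$ and $\chi=w-1$. Then $I_h(\chi^2\Gamma)(x)=0$, so $M\le C\delta_0\|w\Gamma\|\le C\delta_0(M+\|\Gamma\|)$. Thus $\|w\Gamma\|\lesssim\|\Gamma\|$, which proves (7). □

**Lemma 3.** *There is $\delta\in(0,\delta_0/4]$ such that, whenever $\log w$ is $(\delta/\ell)$-Lipschitz,*
$$\|w\Lambda v\|\lesssim\|wv\|_\mu+\|w\tau L_hv\|\quad\forall v\in V.\tag{9}$$
*Moreover, $G=G_x^\nu$ and $w=e^{\delta|\cdot-x|/\ell}$ satisfy*
$$\|w\Lambda G\|+\|w\tau L_hG\|+\ell\|wG\|_\infty\lesssim\ell^{-1},\qquad\|G\|_\mu^2\asymp\ell^{-2}.\tag{10}$$

**Proof:** For $k\in\{1,2\}$, let $\mathcal R_k\zeta=w^{1-k}\{S(w^k\zeta)-w^kS\zeta\}$. We have
$$w(x)^{1-k}|w(x')^k-w(x)^k|\lesssim\delta\,w(x')e^{\delta_0|x-x'|/2\ell}.$$
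By (7), $|\mathcal R_k\zeta(x)|\lesssim\delta\ell^{-1}\|e^{-\delta_0|\cdot-x|/2\ell}w\zeta\|$. Squaring and integrating, with Assumption 2, gives
$$\|\mathcal R_k\zeta\|+\|\mathcal R_k\zeta\|_\mu\lesssim\delta\|w\zeta\|,\tag{11}$$
with a constant independent of $\delta$.

Let $z=\Lambda v$ and $\phi=S(wz)$. Then $\phi=wv+\mathcal R_1z$ and $\tau L_h\phi=P_h(w\tau L_hv-\mathcal R_1z)$. Assumption 2, applied to $\phi$, gives $\|wz\|\lesssim\|wv\|_\mu+\|w\tau L_hv\|+\delta\|wz\|$. This proves (9) for small $\delta$.

Now let $z=\Lambda G$ and $X=\|wG\|_\mu+\|w\tau L_hG\|$. Test (3) with $\phi=S(w^2z)=w^2G+w\mathcal R_2z$, for which $\tau L_h\phi=P_h(w^2\tau L_hG-w\mathcal R_2z)$. By (7), $|\phi(x)|\lesssim\ell^{-1}\|wz\|$. With (9) and (11), this gives $X^2\lesssim\ell^{-1}X+\delta X^2$. We fix $\delta$ small enough that $X\lesssim\ell^{-1}$. The first bound in (10) follows from (9) and (7), and it implies $\|G\|_\mu^2\lesssim\ell^{-2}$.

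For the lower bound, take $\phi=1$ in (3). Since $L_h1=P_hb_0$ and $\|\tau L_hG\|_{L^1}\lesssim1$, we get $\int\nu G\,\mathrm d\mu=1+O(\tau)\ge1/2$ for small $\lambda_0$. By Hölder's inequality,
$$1\lesssim\Big(\int|G|\,\mathrm d\mu\Big)^3\le\|G\|_\mu^2\Big(\int|G|^{1/2}\mathrm d\mu\Big)^2\lesssim\ell^2\|G\|_\mu^2.\qquad□$$

**Proof of Proposition 1:** Extend $\Pi(\cdot|x)$ outside the interval of Assumption 3 continuously with slope one, and call the extension $\Pi^*$. By Assumption 2, the functional
$$f\mapsto\int\!\!\int_0^{f(x)}\{\Pi^*(y|x)-\alpha\}\,\mathrm dy\,\mathrm d\mu(x)+\frac\lambda2\|L_hf-u_h\|^2$$
is strongly convex on $V$. Let $f^*$ be its minimiser, and write $\Pi^*(f^*|\cdot)-\alpha=\nu(f^*-f_\alpha)$. Here $\nu\in[1/C_0,C_0]$ is the mean slope of $\Pi^*$ between $f_\alpha$ and $f^*$. Set $\Delta=f_\alpha-f_h$. By (2), the first-order condition reads
$$B_\nu(f^*-f_h,\phi)=\int\nu\Delta\phi\,\mathrm d\mu-\lambda(g_\alpha+c_*\Delta,L_h\phi).\tag{12}$$
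Taking $\phi=G_x^\nu$ and using (10), we obtain
$$f^*(x)-f_\alpha(x)=-\lambda(g_\alpha,L_hG_x^\nu)+O(\varepsilon_h).\tag{13}$$
The first term on the right is at most $C\tau\min(\|g_\alpha\|/\ell,\|g_\alpha\|_\infty)$ in absolute value. For small $\varepsilon_0$ we thus have $\|f^*-f_\alpha\|_\infty\le\kappa$. Near $f^*$ the modified functional differs from the population functional by a constant. By convexity, $f^*$ is the unique minimiser $\bar f_\alpha$.

For the $L^2$ bound, note that $(g_\alpha,L_h\phi)=(P_hg_\alpha-\psi,L_h\phi)+(L_h^*\psi,\phi)$ for every $\psi\in V$. The right-hand side of (12) is therefore at most $C\{\varepsilon_h+\beta(\lambda)\}B_\nu(\phi,\phi)^{1/2}$. Take $\phi=f^*-f_h$ and use Assumption 2. □

### A.2. Local empirical processes

In this subsection and the next, the conditions of Theorem 1 are in force. Choose a maximal $\ell$-separated set $\{x_j\}$ in $\bar\Omega$, and a Borel partition of $\bar\Omega$ into cells $Q_j$ lying within distance $\ell$ of $x_j$. Put
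$$w_j=e^{-\delta|\cdot-x_j|/\ell},\qquad\mathcal B_j=\{S\zeta:\|w_j^2\zeta\|<2\ell\}.$$
The set $\mathcal B_j$ is open, convex and symmetric in $V$. By (7), its elements are uniformly bounded on $Q_j$. Since $1=S(1+\tau b_0)$, the constant function $1$ belongs to $C\mathcal B_j$. Fix a constant $r_0\le1$ such that $|v|+r_0\le\kappa$ on $Q_j$ for all $v\in r_0\mathcal B_j$.

For a function $\psi(x,y)$, let $\mathbb D_j[\psi]$ be the sum $m^{-1}\sum_i\psi(p_i,Y_i)\mathbb I\{p_i\in Q_j\}$ minus its expectation. With $\iota_v(x,y)=\mathbb I\{y\le\bar f_\alpha(x)+v(x)\}-\mathbb I\{y\le\bar f_\alpha(x)\}$, define
$$W_j(r)=\sup_{\phi\in\mathcal B_j,\,v\in r\mathcal B_j}|\mathbb D_j[\phi\iota_v]|,\qquad W_j^0=\sup_{\phi\in\mathcal B_j}|\mathbb D_j[\phi\xi]|,\qquad Z_j=W_j(r_0)+W_j^0+|\mathbb D_j[1]|.$$
Since $\mathcal B_j$ is open, approximation of $v$ from above shows that the suprema may be taken over countable sets.

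**Lemma 4.** *We have $\mathrm EW_j^0+\mathrm E|\mathbb D_j[1]|\lesssim m^{-1/2}$. For $1/m\le r\le r_0$, we have $\mathrm EW_j(r)\lesssim(r/m)^{1/2}\log^3m$.*

**Proof:** Equip $L^2(\Omega)$ with the Hilbert norm $\|w_j^2\zeta\|/2\ell$. The functionals $\zeta\mapsto S\zeta(x)$, $x\in Q_j$, then have bounded norms. So $mW_j^0$ is the norm of a sum of independent centred vectors with total second moment $O(n\mu(Q_j))=O(m)$. This proves the first claim. The same argument shows that the Rademacher average of $\mathcal B_j$ over $Q_j$, normalised by $m$, is $O(m^{-1/2})$.

*Step 1: approximation.* We show that, for $t\in(0,1]$, the functionals above have norm $O(t^{1/2})$ on a subspace of codimension $O(t^{-1}\log^2(e/t))$. For a coarse mesh, it suffices to make $S\zeta$ vanish on the $O(1)$ triangles meeting $Q_j$.

For a rich mesh, require $v=S\zeta$ to have mean zero on each patch of size $(t\tau)^{1/2}$ that meets $\{w_j\ge t\}$. Poincaré's inequality and (8) give
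$$\|w_j^3v\|^2\lesssim t\tau\|w_j^3\nabla v\|^2+t^2\|w_j^2v\|^2\lesssim t\|w_j^3v\|\|w_j^2\zeta\|+t^2\|w_j^2\zeta\|^2 .$$
Hence $\|w_j^3v\|\lesssim t\|w_j^2\zeta\|$. The claim follows from (7), since $v(x)=(\Gamma_x^t,(1-t)v+t\zeta)$.

*Step 2: entropy.* Condition on the locations, and let $k$ be the larger of $m$ and the number of locations in $Q_j$. We use the following consequence of the dual Sudakov inequality [19, Section 3.3]. For the seminorm given by the maximum modulus of $k$ functionals of norm at most $A$, the unit ball of a Hilbert space has $\varepsilon$-entropy $O(A^2\varepsilon^{-2}\log2k)$.

Apply this on the subspace of Step 1 with $t=\varepsilon$, and use a volume bound on its orthogonal complement. For $1/k\lesssim\varepsilon\le1$, the $\varepsilon$-entropy of $\mathcal B_j$ in the maximum norm over the locations in $Q_j$ is then $O(\varepsilon^{-1}\log^3k)$.

*Step 3: chaining.* Approximate $(\phi,v/r)$ by net points $(\phi_\varepsilon,v_\varepsilon/r)$ at dyadic accuracies $\varepsilon$, from $1$ down to $\varepsilon_*\asymp(kr)^{-1/2}$. The first function $\phi_1\iota_{v_1}$ and the successive increments of $\phi_\varepsilon\iota_{v_\varepsilon}$ are bounded. By Assumption 3, their conditional second moments sum over $Q_j$ to $O(kr\varepsilon)$. By Bernstein's inequality, level $\varepsilon$ contributes at most
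$$C\{(kr\log^3k)^{1/2}+\varepsilon^{-1}\log^3k\}$$
to the expected supremum of the conditionally centred sum.

At the last level,
$$|\phi\iota_v-\phi_{\varepsilon_*}\iota_{v_{\varepsilon_*}}|\le C\,\mathbb I\{|y-\bar f_\alpha-v_{\varepsilon_*}|\le r\varepsilon_*\}+\varepsilon_*|\iota_{v_{\varepsilon_*}}|.$$
The right-hand side depends only on the net point. The expected maximum of its sum over $Q_j$ is $O(kr\varepsilon_*+\varepsilon_*^{-1}\log^3k)$. The total is $O((kr)^{1/2}\log^3k)$, whose expectation is $O((mr)^{1/2}\log^3m)$ because $k\ge m$ and $\mathrm Ek\lesssim m$.

It remains to centre the conditional means $\phi\{\Pi(\bar f_\alpha+v|\cdot)-\Pi(\bar f_\alpha|\cdot)\}$. Each is $r$ times the product of $\phi$ and a bounded Lipschitz function of $v/r$. Write the product as a difference of squares. Symmetrisation and the contraction principle [19, Theorem 4.12] then bound the contribution to $\mathrm EW_j(r)$ by $Crm^{-1/2}$. □

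### A.3. Descent through scales

Fix $p\in\bar\Omega$, and set $d_j=|x_j-p|/\ell$ and $d_{jk}=|x_j-x_k|/\ell$. Let $\hat v=\hat f_\alpha-\bar f_\alpha$, and define
$$N_j=\ell^{-1}\|w_j\Lambda\hat v\|,\qquad\theta_j=\min(1,r_0/N_j),\qquad H_j=\theta_jN_j^2=\min(N_j^2,r_0N_j).$$
Then $\hat v\in N_j\mathcal B_j$. Also $N_k\le e^{\delta d_{jk}}N_j$, so $\theta_j\le e^{\delta d_{jk}}\theta_k$.

Subtract the first-order condition for $\bar f_\alpha$ from that for $\hat f_\alpha$. For suitable $\hat\xi_i$ with $\mathbb I\{Y_i<\hat f_\alpha(p_i)\}\le\hat\xi_i+\alpha\le\mathbb I\{Y_i\le\hat f_\alpha(p_i)\}$, we obtain
$$\sum_jA_j(\phi)+\ell^{-2}\lambda(L_h\hat v,L_h\phi)=0\quad\forall\phi\in V,\tag{14}$$
where
$$A_j(\phi)=\frac1m\sum_{p_i\in Q_j}\hat\xi_i\phi(p_i)-\ell^{-2}\int_{Q_j}\{\Pi(\bar f_\alpha|\cdot)-\alpha\}\phi\,\mathrm d\mu .$$

Suppose $N_j\le r\le r_0$. The number of points of $Q_j$ with $Y_i=\hat f_\alpha(p_i)$ equals $m\lim_{\varepsilon\downarrow0}\mathbb D_j[\iota_{\hat v}-\iota_{\hat v-\varepsilon}]$, which is $O(mW_j(r))$. By Assumption 3, for $\phi\in\mathcal B_j$,
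$$A_j(\phi)=\mathbb D_j[\phi\xi]+\ell^{-2}\int_{Q_j}\bar\varpi\hat v\phi\,\mathrm d\mu+O(W_j(r)+N_j^2).\tag{15}$$
Whatever the size of $N_j$, we have $|A_j(\phi)|\lesssim1+Z_j$. Monotonicity also gives $\hat\xi_i\hat v(p_i)\ge(\xi+\iota_{\theta_j\hat v/2})(p_i,Y_i)\,\hat v(p_i)$. Hence, in all cases,
$$\sup_{\phi\in\mathcal B_j}|A_j(\phi)|\lesssim\theta_jN_j+Z_j,\qquad A_j(\hat v)\ge c\,\theta_j\ell^{-2}\int_{Q_j}\hat v^2\,\mathrm d\mu-Z_jN_j.\tag{16}$$

Let $s_j=(1+d_j)^{1/8}$ if the mesh is rich, and $s_j=1$ otherwise. For $\eta\in(0,1)$, let $\mathcal E_\eta$ be the event
$$\sum_{j:\,d_{jk}\le s}Z_j\le\eta s^2\quad\forall k,\ \forall s\ge s_k,\qquad\sum_{j:\,d_j\le R}Z_j^2\le\eta^2R^2\quad\forall R\ge1.\tag{17}$$
For a rich mesh, this event allows cells with large $Z_j$ far from $p$, provided that they are sparse.

**Lemma 5.** *There is a constant $\eta>0$ such that, on $\mathcal E_\eta$,*
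$$\sum_j(1+d_j)^{-3}H_j\lesssim\sum_j(1+d_j)^{-5/2}Z_j^2.$$

**Proof:** Put $y=\tau L_h\hat v$ and $y_j=\ell^{-1}\|y\|_{L^2(Q_j)}$. For $R\ge1$, set $R_j=R+d_j$, $\omega_j=(R/R_j)^3$ and
$$X(R)=\sum_j\omega_j(H_j+y_j^2),\qquad\Xi(R)=\sum_j\omega_js_j^4Z_j^2 .$$
In Steps 1–4, implied constants do not depend on $R$ or $\eta$.

*Step 1: weighted energy inequality.* Let $\omega$ equal $\omega_k$ on $Q_k$, and take $\phi=S(\omega\Lambda\hat v)$ in (14). For each $j$, we have $\phi=\omega_j\hat v+\chi_j$ with $\chi_j=S\{(\omega-\omega_j)\Lambda\hat v\}$. Since $|\omega_k-\omega_j|\le3\omega_j(1+d_{jk})^4/R_j$, we have $\chi_j\in C(\omega_jN_j/R_j)\mathcal B_j$. As $\tau L_h\phi=P_h(\omega\Lambda\hat v)-\phi$, equation (14) becomes
$$\sum_j\Big\{\omega_jA_j(\hat v)+\omega_jy_j^2+A_j(\chi_j)-\ell^{-2}\int_{Q_j}y\chi_j\Big\}=0.$$
By (16) and Young's inequality,
$$\sum_j\omega_j\Big(\theta_j\ell^{-2}\int_{Q_j}\hat v^2\,\mathrm d\mu+y_j^2\Big)\lesssim\sum_j\omega_j\Big(Z_jN_j+\frac{H_j}R+\frac{N_j^2}{R_j^2}\Big).$$
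On the other hand, (9) with $w=w_j$ and the bound $\theta_j\le e^{\delta d_{jk}}\theta_k$ give
$$H_j\lesssim\sum_ke^{-\delta d_{jk}}\Big(\theta_k\ell^{-2}\int_{Q_k}\hat v^2\,\mathrm d\mu+y_k^2\Big).$$
We have $\omega_j\le(1+d_{jk})^3\omega_k$ and $N_j^2=H_j\max(1,N_j/r_0)$. Therefore
$$X(R)\lesssim\sum_j\omega_jZ_jN_j+\Big(\frac1R+\max_j\frac{N_j}{R_j^2}\Big)X(R).\tag{18}$$

*Step 2: large values are controlled by averages.* Let $D=1+\max_jd_j\lesssim1/\ell$. Take $s=1$ or, for a rich mesh, any $s\in[1,D^{1/2}]$. In the latter case $s^2\tau\lesssim\ell\lesssim\lambda_0^{1/4}$, so $t=s^2$ is admissible for small $\lambda_0$. With $w=e^{-\delta|\cdot-x_j|/2s\ell}$, (7) gives
$$\|w\hat v\|_\infty\lesssim(s\ell)^{-1}\|w\hat v\|+s\ell^{-1}\|wy\|.$$
Since $\|w\hat v\|^2\le\|w\hat v\|_\infty\int w|\hat v|$, the first term may be replaced by $(s\ell)^{-2}\int w|\hat v|$. Moreover $N_j\lesssim\|w\hat v\|_\infty+\ell^{-1}\|wy\|$. With $E_{jk}(s)=e^{-\delta d_{jk}/2s}$, we get
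$$N_j\lesssim s^{-2}\sum_kE_{jk}(s)N_k+s\Big\{\sum_kE_{jk}(s)y_k^2\Big\}^{1/2}.$$
Now $\sum_kE_{jk}(s)\lesssim s^2$, and $N_k\le r+H_k/r$ for $0<r\le r_0$. Choosing $r$ to be a small constant gives
$$N_j\lesssim s^{-2}\sum_kE_{jk}(s)H_k+s\Big\{\sum_kE_{jk}(s)y_k^2\Big\}^{1/2}\qquad\text{whenever }N_j>r_0.\tag{19}$$

*Step 3: the noise term.* If $N_j\le r_0$, then $Z_jN_j\le\eta H_j+Z_j^2/\eta$. Otherwise, (19) with $s=s_j$ gives
$$Z_jN_j\lesssim s_j^{-2}\sum_kE_{jk}(s_j)(Z_jH_k+\eta y_k^2)+s_j^4Z_j^2/\eta.$$
We have $\omega_j/\omega_k\le(1+d_{jk}/s_j)^3$ and $|s_j-s_k|\le\min(d_{jk}/8,d_{jk}^{1/8})$. Hence
$$\frac{\omega_j}{\omega_k}s_j^{-2}E_{jk}(s_j)\lesssim\frac{s_j^2}{(s_j+d_{jk})^4}\lesssim\frac{s_k}{(s_k+d_{jk})^3}.$$
The sum of the last expression over $j$ is $O(1)$. Its sum against $Z_j$ is $O(\eta)$, by the first part of (17) on dyadic annuli around $x_k$. Thus
$$\sum_j\omega_jZ_jN_j\lesssim\eta X(R)+\Xi(R)/\eta.$$
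By (18), there are constants $\varepsilon,C_2>0$ such that, for $\eta\le\varepsilon$ and $R\ge1/\varepsilon$,
$$\max_jN_j/R_j^2\le\varepsilon\quad\Longrightarrow\quad X(R)\le C_2\,\Xi(R)/\eta.\tag{20}$$

*Step 4: induction on the radius.* There are finitely many cells, so the premise of (20) holds for all sufficiently large $R$. Suppose that its conclusion holds at all radii at least $2R$. We verify the premise at $R$, using the conclusion at the radii $2R_j$. Note that $E_{jk}(s)\lesssim(1+d_k/2R_j)^{-3}$ for $1\le s\le R_j$. So (19) gives
$$N_j\lesssim1+s^{-2}X(2R_j)+sX(2R_j)^{1/2}.$$

For a rich mesh, take $s=\min(R_j,D)^{1/2}$. The second part of (17), summed over dyadic annuli around $p$, gives $\Xi(2R_j)\lesssim\eta^2s^5$. Hence $N_j\lesssim s^{7/2}\le R_j^{7/4}$.

Otherwise, take $s=1$. Then $\Xi(2R_j)\lesssim\eta^2R_j^2$, so $N_j\lesssim1+\eta R_j^2$.

In both cases the premise holds if $\eta$ is a small constant and $R\ge R_0$, a large constant. The same argument applies at every radius in $[R,2R]$. By successive halving, the conclusion of (20) holds for all $R\ge R_0$. The case $R=R_0$ is the claim. □

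### A.4. Proofs of the main results

We use Talagrand's inequality in the following form [18]. Let $Z$ be the supremum, over a countable class, of the absolute values of sums of independent centred terms. Suppose that the terms are bounded by $b$ and that each sum has variance at most $v$. Then $Z\le2\mathrm EZ+C\{(vt)^{1/2}+bt\}$ with probability at least $1-e^{-t}$. The observations need not be identically distributed.

**Proof of Theorem 1:** Lemma 4 and Talagrand's inequality give $\mathrm EZ_j^2\lesssim m^{-1}\log^6m$. For weights $\beta_j\in[0,1]$, write
$$\Big(\sum_j\beta_jZ_j^2\Big)^{1/2}=\sup_{\sum a_j^2\le1}\sum_j|a_j|\beta_j^{1/2}Z_j .$$
This is itself the supremum of an empirical process. Since the cells are disjoint, we may take $b\lesssim1/m$ and $v\lesssim1/m$. Hence, with probability at least $1-e^{-t}$,
$$\Big(\sum_j\beta_jZ_j^2\Big)^{1/2}\lesssim\Big(\sum_j\beta_j\Big)^{1/2}\frac{\log^3m}{\sqrt m}+\sqrt{\frac tm}+\frac tm.\tag{21}$$
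Likewise, a sum of $O(s^2)$ of the $Z_j$ is at most $C\{s^2m^{-1/2}\log^3m+s(t/m)^{1/2}+t/m\}$ with probability at least $1-e^{-t}$.

Apply the latter bound with $t=c\eta^2ms^2$, for all $k$ and $s\in\{s_k,2s_k,4s_k,\dots\}$. Apply (21) with $\beta_j=\mathbb I\{d_j\le R\}$ and $t=c\eta^2mR$, for dyadic $R\ge1$. For large $m_0$,
$$\Pr(\mathcal E_\eta^c)\lesssim e^{-cm}+\sum_ke^{-cms_k^2}\lesssim e^{-c'm}.$$
For a rich mesh, the last step uses $s_k^2=(1+d_k)^{1/4}$. Otherwise it uses $m\ge m_0\log N_h$, since there are $O(N_h)$ cells.

Let $1\le t\le m$ and $\varrho^2=(t+\log^6m)/m\lesssim1$. Apply (21) with $\beta_j=(1+d_j)^{-5/2}$, and then Lemma 5. With probability at least $1-Ce^{-ct}$,
$$N_j+Z_j\le r_j:=C_3\varrho(1+d_j)^3\quad\text{for all }j .$$
The radii $r_j$ are deterministic. We can therefore apply Lemma 4 and Talagrand's inequality in cell $j$ at level $t+d_j$. Outside a further event of probability $O(e^{-t})$, for all $j$,
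$$W_j^0\lesssim(t/m)^{1/2}(1+d_j),\qquad W_j(r_j)\lesssim\varrho^{3/2}(1+d_j)^2\quad\text{if }r_j\le r_0 .$$

Let $|x-p|\le\ell$ and $\phi=\ell^2G_x$. By (10), $\phi\in Ce^{-\delta d_j}\mathcal B_j$ for every $j$. We have $U(x)=-\sum_j\mathbb D_j[\phi\xi]$, so $|U(x)|\lesssim(t/m)^{1/2}$. Equations (3) and (14) give
$$\hat v(x)-U(x)=\sum_j\Big\{\mathbb D_j[\phi\xi]+\ell^{-2}\int_{Q_j}\bar\varpi\hat v\phi\,\mathrm d\mu-A_j(\phi)\Big\}.$$
If $r_j\le r_0$, the $j$-th term is $O(e^{-\delta d_j}\{W_j(r_j)+r_j^2\})$ by (15). Otherwise it is $O(e^{-\delta d_j}\{1+Z_j+N_j\})=O(e^{-\delta d_j}r_j^2)$. The sum is $O(\varrho^{3/2})$. Since $\varrho^{3/2}\lesssim(t/m)^{1/2}$, both bounds in (4) follow.

By Assumption 3, $\Pi(\bar f_\alpha(x)|x)$ is bounded away from $0$ and $1$. Conditioning on the locations for the lower bound, we get $\sigma^2(p)\asymp n^{-1}\|G_p\|_\mu^2\asymp1/m$. The summands of $U(p)$ are $O(1/m)$, so the Berry–Esseen error for $U(p)/\sigma(p)$ is $O(m^{-1/2})$. Combining this with (4) at $t=C\log m$ proves (5). □

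**Proof of Proposition 2:** Take $g_\alpha=0$, so that $\bar f_\alpha=0$. Let $\xi_i=\mathbb I\{Y_i\le0\}-\alpha$ and
$$v=-\frac tn\sum_i\xi_iG^1_{p_i},\qquad t>0,$$
where $G^1$ is the kernel with $\nu=1$. For real $z$,
$$\rho_\alpha(Y_i-z)-\rho_\alpha(Y_i)\le\xi_iz+|z|\,\mathbb I\{|Y_i|\le|z|\}.$$
Given the locations and all the $\xi_k$, the function $v$ is fixed, and the probability that $|Y_i|\le|z|$ is $O(|z|)$. Given the locations, the $\xi_i$ are independent and centred. By (10), $G^1_x(x)=B_1(G^1_x,G^1_x)\asymp\ell^{-2}$. Therefore
$$\mathrm E\frac1n\sum_i\xi_iv(p_i)\le-\frac{ct}m,\qquad\mathrm E\Big\{\frac1n\sum_iv(p_i)^2+\lambda\|L_hv\|^2\Big\}\lesssim t^2\Big(\frac1m+\frac1{m^2}\Big).$$
Taking $t$ to be a small multiple of $\min(1,m)$ gives $\mathrm E\{J(0)-J(v)\}\gtrsim\min(1,1/m)$. The lower bound follows because
$$J(0)-J(v)\le J(0)-J(\hat f_\alpha)\le\frac1n\sum_i\min\{|Y_i|,|\hat f_\alpha(p_i)|\}.$$

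For rich meshes $m\asymp n\lambda^{1/2}$, so the condition is necessary. Conversely, let $m\to\infty$. By (4), $\min(1,\sup_{Q_j}|\hat f_\alpha|)$ has second moment $O(1/m)$. The number of locations in $Q_j$ has second moment $O(m^2)$, and there are $O(\ell^{-2})$ cells. By the Cauchy–Schwarz inequality, the left-hand side in the statement is $O(m^{-1/2})$. □

**Proof of Theorem 2:** Integrating the second tail bound in (4) gives $\mathrm E\min\{1,(\hat f_\alpha-\bar f_\alpha)^2(x)\}\lesssim1/m$ for every $x$. Together with Proposition 1, this proves the general bound and the first rate. If the misfit is smooth, then
$$L_h^*g_h=P_h\{k_\alpha+c_*(g_\alpha-g_h)\}.\tag{22}$$
Hence $\beta(\lambda)\lesssim\lambda^{1/2}\varepsilon'_h+\lambda\|k_\alpha\|$, which gives the second rate. □

**Proof of Theorem 3:** For large $n$, we have $\ell=\lambda^{1/4}$ and Theorem 1 applies. Let $\nu$ be either $\bar\varpi$ or the weight in (13). Rescale space by $x\mapsto(x-p)/\ell$, multiply $\mu$ by $\ell^{-2}$, and put $G_n=\ell^2G_p^\nu(p+\ell\,\cdot)$.

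In the new variables, the domain coincides with $\mathcal C$ on discs of diverging radius, and the mesh size tends to zero. The operator $\tau L_h$ has coefficients $\mathbf K(p+\ell\,\cdot)$, $\ell\mathbf b$ and $\ell^2b_0$. Lemmas 2 and 3 hold with unit length scale. Also $\nu\to\varpi_p$ locally uniformly, because $\|\bar f_\alpha-f_\alpha\|_\infty\to0$. We extend all functions by zero outside their domains.

Let $L_0=-\mathrm{div}(\mathbf K(p)\nabla)$ on $\mathcal C$, with Neumann conditions. Functions in its domain are bounded and uniformly continuous on $\bar{\mathcal C}$. This follows from the De Giorgi–Nash estimate [14, Theorem 8.24], after flattening the sector by a bi-Lipschitz map and reflecting.

*Step 1: convergence of the resolvent.* Suppose that $\|e^{\delta|\cdot|}\zeta_n\|$ is bounded and $\zeta_n\rightharpoonup\zeta$ in $L^2$. We show that $v_n=S\zeta_n$ converges to $v=(I+L_0)^{-1}\zeta$, in $L^2$ and locally uniformly on $\bar{\mathcal C}$.

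By (7) and (8), $|v_n|=O(e^{-\delta|\cdot|})$ and $v_n$ is bounded in $H^1$ of the rescaled domain. Every subsequence thus has a further subsequence converging strongly in $L^2$ and, locally, weakly in $H^1$. Testing with $I_h\psi$, for $\psi\in C_c^\infty(\mathbb R^2)$, identifies the limit as $v$.

For fixed $t\in(0,1)$, (7) gives $v_n(x)=(\Gamma_x^t,v_n)+O(t^{1/2})$. It also gives $(\Gamma_x^t,v_n-v)\to0$, uniformly in $x$. For large $n$, the kernel $\Gamma_x^t$ is bounded in $L^1$ independently of $t$, and $\int|\Gamma^t_x|\,|\cdot-x|=O(t^{1/2})$. Testing with the constant function shows that $\int\Gamma_x^t\to1$. Let $n\to\infty$ and then $t\to0$. The uniform continuity of $v$ gives locally uniform convergence.

*Step 2: the limit equation.* By (10), Step 1 applies to $\zeta_n=\Lambda G_n$ along subsequences. So $G_n$ converges to some $G$ in the domain of $L_0$, with $|G_n|\lesssim e^{-\delta|\cdot|}$ and $\tau L_hG_n\rightharpoonup L_0G$. In (3), take the test function $S\zeta$, where $\zeta\in L^2(\mathcal C)$ has bounded support. Since $\tau L_hS\zeta=P_h\zeta-S\zeta$, Step 1 and Assumption 4 allow us to pass to the limit. We obtain
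$$q\varpi_p(G,\phi)+(L_0G,L_0\phi)=\phi(0)\tag{23}$$
for $\phi=(I+L_0)^{-1}\zeta$, and by density for all $\phi$ in the domain of $L_0$. This equation has at most one solution, so the whole sequence converges.

*Step 3: the solution.* Let $G_0\in H^2(\mathbb R^2)$ be the radial function with Fourier transform $(q\varpi_p+|\cdot|^4)^{-1}$. We claim that
$$G(x)=\frac{G_0(\mathbf K(p)^{-1/2}x)}{\vartheta\{\det\mathbf K(p)\}^{1/2}}.$$
After a linear change of variables, we may assume $\mathbf K(p)=\mathbf I$. Being radial, $G_0$ satisfies the Neumann condition on the sector. For $\phi$ in the domain of $L_0$, let $\phi^\sharp$ be its angular average, viewed as a radial function on $\mathbb R^2$. Testing with radial functions shows that the Laplacian of $\phi^\sharp$ is $-(L_0\phi)^\sharp$. Hence $\phi^\sharp\in H^2(\mathbb R^2)$, and $\phi^\sharp(0)=\phi(0)$ by continuity. The left-hand side of (23), with $G_0$ in place of $G$, is therefore $\vartheta\phi^\sharp(0)=\vartheta\phi(0)$. This proves the claim.

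By Plancherel's theorem,
$$\int_{\mathbb R^2}G_0^2=\frac1{4\pi}\int_0^\infty\frac{\mathrm ds}{(q\varpi_p+s^2)^2}=\frac1{16(q\varpi_p)^{3/2}}.$$
It follows that $\alpha(1-\alpha)\,q\int_{\mathcal C}G^2=\Sigma_p$. Evaluating the Fourier transform at the origin gives $\int_{\mathcal C}G=1/(q\varpi_p)$.

*Step 4: conclusion.* Return to the original variables. Since $\Pi(\bar f_\alpha|\cdot)\to\alpha$ uniformly,
$$m\sigma^2(p)=\{\alpha(1-\alpha)+o(1)\}\,\ell^2\|G_p\|_\mu^2\to\Sigma_p.$$
The first claim follows from (5). If the misfit is smooth, then (10), (13) and (22) give
$$\bar f_\alpha(p)-f_\alpha(p)=-\lambda(k_\alpha,G_p^\nu)+O(\varepsilon_h+\lambda^{1/4}\varepsilon_h').$$
By dominated convergence, $(k_\alpha,G_p^\nu)\to k_\alpha(p)/(q\varpi_p)$. This proves the second claim, and the third follows by Slutsky's lemma. □

## References

[1] S. N. Armstrong, C. K. Smart, Quantitative stochastic homogenization of convex integral functionals, Ann. Sci. Éc. Norm. Supér. 49 (2016) 423–481.

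[2] E. Arnone, A. Kneip, F. Nobile, L. M. Sangalli, Some first results on the consistency of spatial regression with partial differential equation regularization, Statist. Sinica 32 (2022) 209–238.

[3] M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, Comm. Pure Appl. Math. 40 (1987) 803–847.

[4] L. Azzimonti, F. Nobile, L. M. Sangalli, P. Secchi, Mixed finite elements for spatial regression with PDE penalization, SIAM/ASA J. Uncertain. Quantif. 2 (2014) 305–335.

[5] A. Belloni, V. Chernozhukov, D. Chetverikov, I. Fernández-Val, Conditional quantile processes based on series or many regressors, J. Econometrics 213 (2019) 4–29.

[6] L. Boccardo, T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, J. Funct. Anal. 87 (1989) 149–169.

[7] S. C. Brenner, L. R. Scott, The Mathematical Theory of Finite Element Methods, Springer, New York, third edition, 2008.

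[8] C. Castiglione, E. Arnone, M. Bernardi, A. Farcomeni, L. M. Sangalli, PDE-regularised spatial quantile regression, MOX-Report 98/2024, Politecnico di Milano, 2024.

[9] M. D. Cattaneo, Y. Feng, B. Shigida, Uniform estimation and inference for nonparametric partitioning-based M-estimators, arXiv:2409.05715 (2024).

[10] J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973) 251–270.

[11] L. Diening, T. Scharle, E. Süli, Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations, arXiv:2004.09341 (2020).

[12] N. Doumèche, Minimax rates for imperfect physics-informed regression, arXiv:2610.29532 (2026).

[13] F. Ferraccioli, L. M. Sangalli, L. Finos, Some first inferential tools for spatial regression with differential regularization, J. Multivariate Anal. 189 (2022) 104866.

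[14] D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, Berlin, 2001.

[15] I. Kalogridis, Robust thin-plate splines for multivariate spatial smoothing, arXiv:2207.13931 (2022).

[16] I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence, arXiv:2606.22993 (2026).

[17] J. Kiefer, On Bahadur's representation of sample quantiles, Ann. Math. Statist. 38 (1967) 1323–1342.

[18] T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005) 1060–1077.

[19] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[20] J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz–Galerkin methods, Math. Comp. 28 (1974) 937–958.

[21] Z. Shang, G. Cheng, Local and global asymptotic inference in smoothing spline models, Ann. Statist. 41 (2013) 2608–2638.

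[22] B. W. Silverman, Spline smoothing: the equivalent variable kernel method, Ann. Statist. 12 (1984) 898–916.

[23] C. J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.

[24] T. Yoshida, Asymptotics for penalized spline estimators in quantile regression, arXiv:1209.1156 (2012).
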